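\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Three Defocused Images Determine the Depth of an\\ Unoccluded, Generically Textured Surface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many differently focused images are needed to determine a depth map when the texture is unknown. Our setting is a thin lens with a circular aperture in geometric optics, and Lambertian Lipschitz surfaces without self-occlusion. For almost every choice of three focus settings and a generic texture, explicit bounded parts of the three images determine the depth at a point. The competing scene may be any such surface with any locally square integrable radiance. In this class two images are not enough: on a bounded window in which the scene is out of focus, every sufficiently defocused plane can reproduce them exactly. For rough Gaussian textures we also prove H\"older stability, provided that the three focus settings lie on one side of the scene and have a badly approximable spacing ratio. This gives a convergence rate for variational reconstruction with a least squares data term.
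\end{abstract}

\section{Introduction}
A lens blurs each point of a scene by an amount that depends on its distance from the plane in focus. \textit{Depth from focus} (DFF) methods sweep this plane through the scene and look for the sharpest frame at every pixel \cite{Nayar}. \textit{Depth from defocus} (DFD) methods fit a blur model to a handful of frames \cite{Pentland}. Moeller, Benning, Sch\"onlieb and Cremers \cite{MBSC} contrast the numbers of images used by the two approaches, and motivate their variational method by noting that a focal stack need not determine the scene. A uniformly colored surface shows that some texture is necessary. This leaves the question of how many images are needed once texture is present.

The classical two-image formulas \cite{Pentland,Subbarao} treat the depth as constant near each pixel, so that blurring is a convolution. Identifiability results for multichannel blind deconvolution \cite{Harikumar} need the same structure, and recent differential constraints also start from a fronto-parallel plane (e.g.\ \cite{Luo}). For general surfaces, Favaro, Mennucci and Soatto \cite{FMS} characterized what can be observed under a controlled radiance. They showed that surfaces with unknown radiance can be distinguished up to a resolution set by the complexity of the radiance, and conjectured that some radiance distinguishes any two surfaces. Baker, Sim and Kanade \cite{Baker} studied uniqueness from the entire light field. Debarnot and Weiss \cite{Debarnot} identify a blur from a known finite dimensional space, using isolated point sources. Recent work analyzes when texture outweighs sensor noise \cite{Ranganathan}, learns depth from two or three images \cite{Ashfaq}, or minimizes the misfit to the stack directly, arguing that there are more measurements than unknowns \cite{Jackson}. We know of no published theorem that gives a sufficient number of images when both a general surface and its radiance are unknown.

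Counting unknowns does not settle the matter, because a wrong depth can be compensated by a wrong radiance. The wrong radiance need not resemble the true one. To justify a method that minimizes over depth and radiance, one therefore has to exclude all competitors, including those whose radiance is tailored to the data.

We make three contributions, all for a circular aperture and surfaces without self-occlusion. First, we prove that three images determine the depth locally for generic textures and almost all focus settings. Secondly, we show that this fails for two images, although two complete images generically suffice for an object on a uniform background. Thirdly, we prove a H\"older estimate for Gaussian textures and suitably spaced focus settings on one side of the scene, and deduce a convergence rate for variational methods.

\section{A Thin Lens Model}
\subsection{Image Formation}
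Consider a lens of radius $A$. A point with lateral position $P\in\R^2$ at distance $Z$ from the lens plane is given the coordinates $y=P/Z$ and $z=A/Z$. We call $z$ its depth. The rays that form the pixel $x$ when the plane $z=s$ is in focus are the lines
\[
y=x+(z-s)a,\qquad |a|\le 1,
\]
where $a$ is the position in the aperture.

A \textit{scene} is a pair $(f,d)$ consisting of a real radiance $f\in L^2_{\rm loc}(\R^2)$ and a bounded depth map $d:\R^2\to\R$ with Lipschitz constant less than one. The last condition excludes self-occlusion: the equation $y=x+(d(y)-s)a$ has exactly one solution $y(x,s,a)$. The image with focus setting $s$ is
\begin{equation}\label{eq:model}
I_s(x)=\frac1\pi\int_{|a|\le1} f\big(y(x,s,a)\big)\,da .
\end{equation}
This is the usual ray tracing description of defocus (cf.\ \cite{Asada}). For constant $d$ it averages $f$ over discs of radius $|d-s|$. In general it is not a convolution, and $d$ may have creases.

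We use two or three settings $s_1<s_2\,(<s_3)$ and write $I_j=I_{s_j}$. Primes denote quantities that belong to a second scene $(f',d')$. Let
\[
S=s_1+\sum_j\Z\,(s_j-s_1),\qquad \vartheta=\frac{s_2-s_1}{s_3-s_1}.
\]
We will use the following condition.
\begin{itemize}
\item[(P)] There is no nonempty open set on which $d$ is constant with a value in $S$.
\end{itemize}
A depth map has at most countably many plateau heights. For every $d$, condition (P) therefore holds for almost all focus settings.

\subsection{Texture}
We use two notions of a generic texture. The first is Baire category in the space $BUC(\R^2)$ of bounded, uniformly continuous functions with the supremum norm.

The second is probabilistic. A \textit{Gaussian texture on $U$} is a random radiance
\[
f=f_0+\psi\,\Gamma,\qquad U=\{\psi\neq0\}.
\]
Here $f_0\in L^2_{\rm loc}$ and $\psi\in C(\R^2)$ are deterministic, and $\Gamma$ is a measurable, centered, stationary Gaussian field with spectral density at least $c(1+|\xi|)^{-2\beta}$ for some $c>0$ and $1<\beta<4/3$. Thus $f$ is an arbitrary picture with an arbitrarily faint rough grain. For comparison, measured spectra of natural images are close to $|\xi|^{-2}$ \cite{Field}. Neither notion of genericity is ever imposed on the competitor $f'$.

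\section{Uniqueness and Stability}
\subsection{Three Images}
Suppose that $I_j$ is observed on an open window $W_j$. A point $y_0$ is \textit{covered} if there is a unit vector $\omega_0$ such that
\begin{equation}\label{eq:covered}
y_0+\big(s_j-d(y_0)+\tau\big)\omega_0\in W_j\qquad\text{for } |\tau|\le4(s_3-s_1),\quad j=1,2,3.
\end{equation}
Each window thus has to contain one segment across the blur circle of $y_0$. It need not contain $y_0$ itself.

\begin{thm}\label{thm:three}
Let $\vartheta$ be irrational and let $d$ satisfy {\rm(P)}. Consider the following statement: for all windows $W_j$, every scene $(f',d')$ with $I_j'=I_j$ on $W_j$, $j=1,2,3$, satisfies $d'=d$ at all covered points of $U$.
\begin{itemize}
\item[(a)] The statement holds with $U=\R^2$ for all $f$ in a residual subset of $BUC(\R^2)$. This subset depends neither on $d$ nor on the focus settings.
\item[(b)] The statement holds almost surely if $f$ is a Gaussian texture on $U$.
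\end{itemize}
\end{thm}

The focal planes may cut through either surface. By (a), there is a single positive continuous radiance that distinguishes any two of our depth maps, at almost every triple of settings. For the model \eqref{eq:model}, this is a version of the sufficient excitation conjectured in \cite{FMS}.

All proofs are in the appendices. The main idea is as follows. At high frequencies in a direction $\omega$, a defocused image is a weighted sum of the two pinhole views from the rim points $\pm\omega$ of the aperture. Each rim ray contributes to every image, with weights that encode its depth. The images therefore give a linear system on a graph whose vertices are rays. With three images this graph contains hexagons, whatever the surface is. The hexagons prevent a competitor from being wrong on two suitably connected rays at once, and irrationality of $\vartheta$ lets us bring these rays arbitrarily close together.

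The view of defocus as stereo across the aperture is developed in \cite{Schechner}. Cancellation of singularities along chains of reflected rays appears in work on radar by Stefanov and Uhlmann \cite{SU}. High frequency averaging over a single realization of a rough Gaussian field was used in inverse scattering by Lassas, P\"aiv\"arinta and Saksman \cite{LPS}.

\subsection{Two Images}
With two images the graph has no cycles, and local uniqueness fails.

\begin{thm}\label{thm:twofail}
Let $W$ be an open disc of radius $r_W$, and let $(f,d)$ be a scene with $d\notin\{s_1,s_2\}$ on $\overline W$. Let $z$ be such that $|z-s_1|$ and $|z-s_2|$ are distinct and larger than $r_W$. Then there is $f'\in L^2(\R^2)$ such that the plane $d'\equiv z$ satisfies $I_1'=I_1$ and $I_2'=I_2$ on $W$.
\end{thm}

A disc of radius $5(s_3-s_1)$ can contain all three segments in \eqref{eq:covered}. If the scene is out of focus there, any two of the images on this disc are compatible with every sufficiently defocused plane, whereas Theorem \ref{thm:three} applies to the three together. Hence three is the least possible number for our class of scenes. Note that this class does not impose $f'\ge0$.

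A uniform background can replace the third image.

\begin{thm}\label{thm:two}
Let $d$ satisfy {\rm(P)} for $s_1<s_2$, and let $f$ be a Gaussian texture on $U$ that is constant outside a bounded set. Then almost surely, every scene $(f',d')$ with $f'$ constant outside a bounded set and $I_j'=I_j$ on $\R^2$, $j=1,2$, satisfies $d'=d$ on $U$.
\end{thm}

One image is not enough here, since $(f,d)$ and $(f,2s-d)$ have the same image $I_s$.

\subsection{Convergence of Variational Reconstructions}
Fix $L<1$ and a compact depth range $\mathcal Z$, which is an interval disjoint from $[s_1,s_3]$. Let $\mathcal K_\Lambda$ be the set of scenes $(f',d')$ such that $d'$ is $L$-Lipschitz with values in $\mathcal Z$, and $f'$ has $L^2$ norm at most $\Lambda$ on every unit disc. Recall that $\vartheta$ is \textit{badly approximable} if $\inf_{n\ge1}n\operatorname{dist}(n\vartheta,\Z)>0$. Every quadratic irrational is an example.

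\begin{thm}\label{thm:stable}
Let $\vartheta$ be badly approximable, let $d$ be $L$-Lipschitz with values in $\mathcal Z$, and let $f$ be a Gaussian texture on $U$. Let $\Sigma\subset U$ be a compact set of covered points. There is $\gamma>0$, depending only on the $s_j$, $\mathcal Z$, $L$ and $\beta$, for which the following holds almost surely. For every $\Lambda$ there is $C<\infty$ such that
\[
\sup_\Sigma|d'-d|\le C\Big(\sum_{j=1}^3\|I_j'-I_j\|_{L^2(W_j)}\Big)^\gamma\qquad\text{for all }(f',d')\in\mathcal K_\Lambda .
\]
\end{thm}

Now let $\tilde I_j$ be noisy data with $\sum_j\|\tilde I_j-I_j\|^2_{L^2(W_j)}\le\delta^2$, and consider the energy
\[
E(f',d')=\sum_{j=1}^3\|I_j'-\tilde I_j\|_{L^2(W_j)}^2+\alpha R(d').
\]
The regularizer $R\ge0$ may be any functional with $R(d)<\infty$, such as the total variation on a bounded domain used in \cite{MBSC}. Under the hypotheses of Theorem \ref{thm:stable}, the triangle inequality shows that every $(f',d')\in\mathcal K_\Lambda$ with $E(f',d')\le E(f,d)$ satisfies
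\[
\sup_\Sigma|d'-d|\le C\big(\delta^2+\alpha R(d)\big)^{\gamma/2}.
\]
This includes every minimizer over $\mathcal K_\Lambda$ if the windows are bounded and $\Lambda$ exceeds the $L^2$ norm of the part of $f$ seen through them. The data term differs from the contrast term of \cite{MBSC}, about which we make no claim.

\section{Conclusions \& Outlook}
For generic textures and focus settings, three images determine an unoccluded Lipschitz surface locally, and two do not. The information is carried by the rim of the aperture and does not require any image to be in focus. Our proofs rely on geometric optics and a sharp rim, and they do not cover occlusions or exactly equidistant settings. We have not optimized the exponent $\gamma$. It also remains open whether two images suffice without a uniform background if the competitor's blur is known to be much smaller than the window.

\newpage
\appendix
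\section{High Frequencies of a Defocused Image}
Adding a constant to the depth maps and to all focus settings does not change the images. We therefore assume $s_2=0$, so that $S$ is a group.

We write $\xi=\rho\omega$ with $\rho=|\xi|$. The parameter $\lambda$ runs through the powers of two, and $h=\lambda^{-1/3}$. For a smooth $\kappa$ supported in the unit disc, let $\kappa_h=h^{-1}\kappa(\cdot/h)$. We fix one real function $\chi$ of this kind with $\|\chi\|_2=1$. A \textit{box} $\Omega\subset\R^2\times S^1$ is the product of a closed square and a closed arc, both nondegenerate and with rational parameters. There are countably many boxes. For a given box we put
\[
\|F\|_\lambda^2=\int_\Omega\int_\lambda^{2\lambda}|F(x,\rho\omega)|^2\rho\,d\rho\,d(x,\omega).
\]

Let $\phi$ be bounded and $L$-Lipschitz, $L<1$. For each $\omega$, the map $X(y)=y-\phi(y)\omega$ is bi-Lipschitz with Jacobian $J=1-\omega\cdot\nabla\phi\in[1-L,1+L]$. Denote its inverse by $Y(\cdot,\omega)$, and set
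\[
\cA_\kappa g(x,\xi)=\int e^{-iX(y)\cdot\xi}\,\kappa_h(X(y)-x)\,g(y)\,dy .
\]
This integral involves only points within distance $h/(1-L)$ of $Y=Y(x,\omega)$.

\begin{lem}\label{lem:bound}
There is $C=C(L,\kappa)$ such that, for $g\in L^2$ and bounded Lipschitz $m$,
\[
\|\cA_\kappa g\|_\lambda\le C\|g\|_2,\qquad
\|\cA_\kappa(mg)-m(Y)\cA_\kappa g\|_\lambda\le Ch\operatorname{Lip}(m)\|g\|_2 .
\]
\end{lem}
\begin{proof}
Let $0\le\Theta\in C_c^\infty(\R^2\setminus\{0\})$ and $\Psi(u)=\int\kappa(u+x)\overline{\kappa(x)}\,dx$. Then
\[
\iint\Theta(\xi/\lambda)|\cA_\kappa g|^2\,dx\,d\xi=\iint K(y,y')g(y)\overline{g(y')}\,dy\,dy',
\]
where
\begin{equation}\label{eq:kernel}
K(y,y')=\int\Theta(\xi/\lambda)\,e^{-i(X(y)-X(y'))\cdot\xi}\,\Psi\Big(\frac{X(y)-X(y')}h\Big)\,d\xi .
\end{equation}
The kernel vanishes unless $|y-y'|\le2h/(1-L)$. In that case the last factor has uniformly bounded derivatives in $\omega$. The phase is $(y-y')\cdot\xi-(\phi(y)-\phi(y'))|\xi|$. Its gradient in $\xi$ has length at least $(1-L)|y-y'|$, and all its derivatives are $O(|y-y'|)$ on the support of $\Theta$. Rescaling $\xi$ and integrating by parts three times gives
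\begin{equation}\label{eq:decay}
|K(y,y')|\le C\lambda^2(1+\lambda|y-y'|)^{-3}.
\end{equation}
Taking $\Theta=1$ on $1\le|\xi|\le2$, Schur's test proves the first bound.

For the second, split $g=\sum_Qg_Q$ along a grid of squares of side $h$ with centers $y_Q$. At each $(x,\xi)$ only boundedly many squares contribute, and they satisfy $|y_Q-Y|\le Ch$. The contribution of $Q$ is
\[
\cA_\kappa\big((m-m(y_Q))g_Q\big)+\big(m(y_Q)-m(Y)\big)\cA_\kappa g_Q .
\]
Its norm is at most $Ch\operatorname{Lip}(m)\|g_Q\|_2$. It remains to square and sum over $Q$.
\end{proof}

A \textit{label} is a pair $v=(\pm,\tau)$ with $\tau\in\R$. Given $(x,\omega)$, it stands for the ray $y=x+(\tau\pm z)\omega$. Let $X_v,J_v,Y_v$ be the objects above for $\phi_v=\tau\pm d$. The ray meets the surface at position $Y_v$ and depth $\zeta_v=d(Y_v)$. From $Y_v-Y_w=(\phi_v(Y_v)-\phi_w(Y_w))\omega$ we obtain
\begin{equation}\label{eq:sep}
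\tfrac12|\phi_v(Y_v)-\phi_w(Y_v)|\le|Y_v-Y_w|\le\tfrac1{1-L}|\phi_v(Y_v)-\phi_w(Y_v)| .
\end{equation}
The windowed Fourier transform of the corresponding pinhole view is
\[
G_v(x,\xi)=\int e^{-ix'\cdot\xi}\chi_h(x'-x)f(Y_v(x',\omega))\,dx'=\cA_\chi f-\omega\cdot\cA_\chi(f\nabla\phi_v).
\]

An \textit{edge} $e=(j,\tau)$ joins the labels $(+,\tau)$ and $(-,\tau+2s_j)$. Their rays meet in the plane $z=s_j$ at the point $x_e=x+(\tau+s_j)\omega$. We put
\[
H_e(x,\xi)=\rho^{3/2}\int e^{-ix'\cdot\xi}\chi_h(x'-x)\,I_j\big(x'+(\tau+s_j)\omega\big)\,dx' .
\]
For $r\ne0$ let
\[
\mu_\pm(r)=\sqrt{2/\pi}\,|r|^{-3/2}e^{\mp\frac{3\pi i}4\operatorname{sgn}r}.
\]
If $v$ is the endpoint of $e$ with sign $\pm$, we set $M_{ev}=\mu_\pm(\zeta_v-s_j)$. For all other labels we set $M_{ev}=0$.

\begin{lem}\label{lem:rim}
If $|d(x_e)-s_j|\ge r_0>0$ on $\Omega$, then for $\lambda\ge\lambda_0$
\[
\Big\|H_e-\sum_{v\in e}M_{ev}G_v\Big\|_\lambda\le C\lambda^{-1/3}\|f\|_{L^2(D)} .
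\]
The constants $C,\lambda_0$ and the disc $D$ depend only on $\Omega$, $L$, $r_0$ and a bound for $|d|,|s_j|,|\tau|$.
\end{lem}
\begin{proof}
For smooth $b$ and $|T|\ge1$ we have
\begin{equation}\label{eq:phase}
\frac1\pi\int_{|a|\le1}e^{iTa\cdot\omega}b(a)\,da=\sum_\pm e^{\pm iT}\mu_\pm(T)\sum_{k=0}^9T^{-k}(L_k^\pm b)(\pm\omega)+O\big(|T|^{-10}\|b\|_{C^{20}}\big).
\end{equation}
Here $L_0^\pm=1$, and $L_k^\pm$ is a differential operator of order at most $2k$ whose coefficients are bounded functions of $\omega$. To see this, integrate by parts ten times in the direction $\omega$. This produces the boundary terms
\[
\frac{(-1)^l}{\pi(iT)^{l+1}}\int_{|a|=1}e^{iTa\cdot\omega}(a\cdot\omega)(\omega\cdot\nabla)^lb,\qquad 0\le l\le9.
\]
Then apply stationary phase \cite[Thm.~7.7.5]{Hormander} with $10-l$ terms at $a=\pm\omega$.

Put $t=\tau+s_j$ and $r=d(y)-s_j$. Insert \eqref{eq:model} into $H_e$ and substitute $x'+t\omega=y-ra$ for each $a$. This gives
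\[
H_e=\rho^{3/2}\int f(y)e^{-i(y\cdot\xi-t\rho)}\,\frac1\pi\int_{|a|\le1}e^{ir\rho\,a\cdot\omega}b(a)\,da\,dy,
\qquad b(a)=\chi_h(y-ra-x_e)(1-a\cdot\nabla d(y)).
\]
Only points with $|y-x_e|\le|r|+h$ contribute to $H_e$ or to the two $G_v$. They satisfy $r_0\le2|r|+h$. For large $\lambda$ we may thus assume that $f$ vanishes outside $D\cap\{|r|\ge r_0/3\}$.

Apply \eqref{eq:phase} with $T=r\rho$. We have $\|b\|_{C^{20}}\le Ch^{-21}$ and $\|1\|_\lambda\le C\lambda$. The remainder therefore contributes at most $C\lambda^{3/2-10+7+1}\|f\|_1\le C\lambda^{-1/2}\|f\|_2$.

The functions $t\pm r$ are the $\phi_v$ of the two endpoints of $e$. Hence the term of index $k$ is a finite sum of expressions
\[
c(\omega)\,\rho^{-k}h^{-|\nu|}\,\cA_{\partial^\nu\chi}(mf),\qquad|\nu|\le2k,
\]
with bounded functions $c$ and $m$. Since $\rho^{-k}h^{-2k}\le h^k$, Lemma \ref{lem:bound} bounds the terms with $k\ge1$ by $Ch\|f\|_2$.

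The terms with $k=0$ are the transforms $G_v$ with $f$ replaced by $\mu_\pm(r)f$. On $\{|r|\ge r_0/3\}$ the factor $\mu_\pm(r)$ agrees with a bounded Lipschitz function of $y$. By the second part of Lemma \ref{lem:bound}, replacing it by its value at $Y_v$ costs at most $Ch\|f\|_2$.
\end{proof}

Two of the weights determine the depth of a ray. More precisely, for $s\ne\tilde s$ and $z,z'\notin\{s,\tilde s\}$,
\begin{equation}\label{eq:ratio}
\frac{\mu_+(z-s)}{\mu_+(z-\tilde s)}=\frac{\mu_+(z'-s)}{\mu_+(z'-\tilde s)}\quad\Longrightarrow\quad z=z'.
\end{equation}
Indeed, the left quotient has modulus $|(z-\tilde s)/(z-s)|^{3/2}$. It is real if $(z-\tilde s)/(z-s)>0$, and imaginary otherwise. So it determines $(z-\tilde s)/(z-s)$, and hence $z$.

\section{Generic Textures Are Rich}
For a finite set $V$ of labels, let $G=(G_v)_{v\in V}$. If $A$ is a matrix with columns indexed by $V$, then $A_v$ denotes its column $v$.

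We call $f$ \textit{rich} on $U$, for given $d$ and $s_j$, if the following holds. Let $V$ be a finite set of labels with $\tau\in2S$, let $v_0\in V$, and let $\Omega$ be a box on which $Y_{v_0}\in U$ and $Y_{v_0}\ne Y_v$ for all $v\ne v_0$. Then every continuous matrix field $A$ on $\Omega$ with $\|AG\|_\lambda=O(\lambda^{-1/3})$ satisfies $A_{v_0}=0$.

\begin{lem}\label{lem:baire}
There is a residual set of $f\in BUC(\R^2)$ that are rich on $\R^2$ for all $d$ and all focus settings.
\end{lem}
\begin{proof}
For a disc $D$ with rational center and radius, let
\[
g_{D,\lambda}(y)=\lambda^{-1/20}\sum_{y'\in D\cap\lambda^{-19/20}\Z^2}\big(1-\lambda^{21/20}|y-y'|\big)_+ .
\]
Consider the functions $f$ that, for every such $D$ and infinitely many $\lambda$, can be written as
\[
f=f_1+g_{D,\lambda}+f_2,\qquad\|f_1\|_{C^1}\le\lambda^{1/3},\quad\|f_2\|_\infty<\lambda^{-1/3}.
\]
They form a residual set. Indeed, for each $D$ and $k$, having such a decomposition with some $\lambda\ge k$ is an open and dense condition.

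Write $G_v[g]$ for the transform of a radiance $g$. Lemma \ref{lem:bound} gives $\|G_v[f_2]\|_\lambda\le C\lambda^{-1/3}$. For $f_1$, integrate by parts in $x'$ in the direction $\omega$ and use $(\omega\cdot\nabla_{x'})Y_v=\omega/J_v$. The same lemma then gives
\[
\|G_v[f_1]\|_\lambda\le C(\lambda h)^{-1}\|f_1\|_{C^1}\le C\lambda^{-1/3}.
\]

Suppose that richness fails, so that $A_{v_0}\ne0$ at an interior point $(x_0,\omega_0)$ of $\Omega$. Shrink $\Omega$ around this point until $|A_{v_0}|\ge c>0$ on $\Omega$ and $Y_{v_0}(\Omega)$ is disjoint from all other $Y_v(\Omega)$. Choose $D\ni Y_{v_0}(x_0,\omega_0)$ and a closed arc around $\omega_0$ so small that $(X_{v_0}(y),\omega)$ is interior to $\Omega$ for all $y\in\overline D$ and all $\omega$ in the arc. Let $g=g_{D,\lambda}$. For large $\lambda$ and $v\ne v_0$, we have $G_v[g]=0$ on $\Omega$. It follows that
\begin{equation}\label{eq:small}
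\|G_{v_0}[g]\|^2_\lambda\le C\lambda^{-2/3}\qquad\text{for infinitely many }\lambda .
\end{equation}

Take a smooth $\Theta\not\equiv0$ with $0\le\Theta\le1$, supported where $1<\rho<2$ and $\omega$ lies in the arc. For large $\lambda$, the left side of \eqref{eq:small} is at least $\iint K(y,y')g(y)g(y')\,dy\,dy'$. Here $K$ is the kernel \eqref{eq:kernel} for $\kappa=\chi$, with the additional factor $J_{v_0}(y)J_{v_0}(y')$ under the integral. This factor is smooth in $\omega$ and at least $(1-L)^2$. So \eqref{eq:decay} still holds, and $\operatorname{Re}K\ge c\lambda^2$ when $y$ and $y'$ lie in the same bump of $g$.

The number of bumps is of order $\lambda^{38/20}$, and each has an integral of order $\lambda^{-43/20}$. Pairs of points in the same bump thus contribute at least $c\lambda^{-2/5}$. By \eqref{eq:decay}, all other pairs contribute $O(\lambda^{-2/5-3/20})$. This contradicts \eqref{eq:small}.
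\end{proof}

For Gaussian textures we prove a quantitative statement. Let $\varepsilon=(8/3-2\beta)/5\in(0,2/15)$.

\begin{lem}\label{lem:gauss}
Let $f$ be a Gaussian texture on $U$, let $\Omega$ be a box, and let $\Sigma\subset U$ be compact. For each large $\lambda$, let $V$ be a deterministic set of $N\le\lambda^{1/4}$ labels and let $v_0\in V$. Both may depend on $\lambda$. Assume that on $\Omega$
\[
Y_{v_0}\in\Sigma,\qquad|Y_{v_0}-Y_v|\ge\lambda^{-1/4}\quad(v\ne v_0).
\]
Then almost surely, for all large $\lambda$ and all measurable matrix fields $A$,
\[
\int_\Omega\min(1,|A_{v_0}|^2)\le\lambda^{-\varepsilon}\big(1+2N\lambda^{2/3}\|AG\|_\lambda^2\big).
\]
In particular, $f$ is almost surely rich on $U$.
\end{lem}
\begin{proof}
Fix $(x,\omega)\in\Omega$ and $\rho\in[\lambda,\lambda+\lambda/N)$. Put $\rho_l=\rho+l\lambda/N$ for $0\le l<N$, and $\mathbf G_v=(G_v(x,\rho_l\omega))_l\in\mathbb C^N$. Let $\Delta$ be the distance of $\mathbf G_{v_0}$ from the span of the other $N-1$ vectors. We claim that, uniformly in these choices and in $t>0$,
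\begin{equation}\label{eq:ball}
\mathbb P(\Delta\le t\lambda^{-\beta})\le Ct .
\end{equation}

For a unit vector $\nu\in\mathbb C^N$ we have $\operatorname{Re}\sum_l\nu_l\mathbf G_{v_0,l}=\int kf$, where
\[
k=J_{v_0}w_0,\qquad w_0=w\circ X_{v_0},\qquad w(x')=\chi_h(x'-x)\operatorname{Re}\sum_l\nu_le^{-i\rho_l\omega\cdot x'} .
\]
The frequencies $\pm\rho_l$ are at least $\lambda/N$ apart, and $h\lambda/N\ge\lambda^{5/12}$. Since the Fourier transform of $\chi^2$ decays rapidly, $\|w\|_2^2=\frac12+o(1)$ and $\|\nabla w\|_2\le C\lambda$, uniformly in $\nu$. Hence $\|k\|_2+\|w_0\|_2\le C$ and $\|\nabla w_0\|_2\le C\lambda$.

Moreover, $kw_0\ge0$ and $\int kw_0=\|w\|_2^2$. On the support of $k$, the function $\psi$ has one sign and is bounded away from zero. Therefore $|\int\psi kw_0|\ge c$. Mollify $w_0$ at the scale $c_0/\lambda$, with a sufficiently small constant $c_0$. The result $w_1$ is supported within $Ch$ of $Y_{v_0}$ and satisfies
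\[
\Big|\int\psi kw_1\Big|\ge c/2,\qquad\|w_1\|_{H^\beta}\le C\lambda^\beta .
\]
Any real linear combination of the real and imaginary parts of the entries of the other $\mathbf G_v$ has the form $\int\tilde kf$. Since $h=o(\lambda^{-1/4})$, we have $\tilde kw_1=0$ for large $\lambda$. The assumption on the spectral density now gives
\[
\operatorname{Var}\int(k-\tilde k)f\ge c\|\psi(k-\tilde k)\|_{H^{-\beta}}^2\ge c\,\frac{|\int\psi kw_1|^2}{\|w_1\|_{H^\beta}^2}\ge c\lambda^{-2\beta}.
\]
Conditionally on the other vectors, $\mathbf G_{v_0}$ is Gaussian with a deterministic covariance. We have just shown that its variance in every real direction is at least $c\lambda^{-2\beta}$. Choose $\nu$, as a measurable function of the other vectors, to annihilate all of them. Then $\Delta\ge|\sum_l\nu_l\mathbf G_{v_0,l}|$, and \eqref{eq:ball} follows.

Let $B_\lambda$ be the set of $(x,\omega)\in\Omega$ at which $\Delta\le\lambda^{-\beta-2\varepsilon}$ for more than half of the $\rho$, in measure. By \eqref{eq:ball} and Fubini's theorem, $\mathbb E|B_\lambda|\le C\lambda^{-2\varepsilon}$. Markov's inequality and the Borel--Cantelli lemma show that almost surely $|B_\lambda|\le\lambda^{-\varepsilon}$ for all large $\lambda$. Outside $B_\lambda$, every $c\in\mathbb C^V$ satisfies
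\[
\int_\lambda^{2\lambda}\Big|\sum_vc_vG_v\Big|^2\rho\,d\rho\ge\lambda\cdot\frac\lambda{2N}\,\lambda^{-2\beta-4\varepsilon}|c_{v_0}|^2=\frac{\lambda^{\varepsilon-2/3}}{2N}|c_{v_0}|^2 .
\]
Applying this to each row of $A$ and integrating proves the inequality. Richness follows by letting $\lambda\to\infty$ for each of the countably many triples $(V,v_0,\Omega)$ in its definition.
\end{proof}

\section{Proof of Theorems \ref{thm:three} and \ref{thm:two}}\label{app:unique}
\begin{proof}[Proof of Theorem \ref{thm:three}]
By Lemmas \ref{lem:baire} and \ref{lem:gauss}, we may assume that $f$ is rich on $U$. Suppose that the images agree on the windows, but that some covered point $y_0$ lies in the open set $O=U\cap\{d\ne d'\}$. Take $\omega_0$ from \eqref{eq:covered} and put $x_0=y_0-d(y_0)\omega_0$.

\textit{Step 1: The graph.} Let $p=-2s_1$, $q=2s_3$ and $\ell=p+q$, so that $\vartheta=p/\ell$. The label $(+,\tau)$ is adjacent to $(-,\tau-p)$, $(-,\tau)$ and $(-,\tau+q)$. For every $\tau$, the labels
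\[
(+,\tau),\ (-,\tau),\ (+,\tau+p),\ (-,\tau+\ell),\ (+,\tau+\ell),\ (-,\tau+q)
\]
therefore form a hexagon $\mathcal H_\tau$. Let $\sigma_k=p+\ell\{k\vartheta\}$, where braces denote the fractional part. Since $\sigma_{k+1}-\sigma_k$ equals $p$ or $-q$, the labels
\begin{equation}\label{eq:path}
(+,\sigma_0),\ (-,\sigma_0),\ (+,\sigma_1),\ \dots,\ (-,\sigma_{n-1}),\ (+,\sigma_n)
\end{equation}
form a path. Put $\tau_1=\ell\{n\vartheta\}$, $v_0=(+,0)$ and $v_1=(+,\tau_1)$. We have $Y_{v_0}(x_0,\omega_0)=y_0$. By irrationality and \eqref{eq:sep}, we can choose $n$ such that $0<\tau_1<p/2$ and $Y_{v_1}(x_0,\omega_0)\in O$.

Let $\mathcal G$ be the union of $\mathcal H_0$, $\mathcal H_{\tau_1}$ and the path, and let $V$ be its vertex set. The path joins $(+,p)\in\mathcal H_0$ to $(+,\tau_1+p)\in\mathcal H_{\tau_1}$. All vertices $(+,\tau)$ other than $v_0$ and $v_1$ have $\tau\ge p$. Consequently, $v_0$ and $v_1$ have exactly two edges each, and $\mathcal G$ stays connected when both are removed. All labels have $\tau\in2S\cap[0,2\ell]$. By \eqref{eq:covered}, every edge $e=(j,\tau)$ thus has $x_e\in W_j$ at $(x_0,\omega_0)$.

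\textit{Step 2: The box.} Near $(x_0,\omega_0)$ there is a box $\Omega$ with the following properties, for all edges $e=(j,\tau)$ of $\mathcal G$ and $i=0,1$.
\begin{enumerate}
\item On $\Omega$ we have $x_e\in W_j$ and $Y_{v_i}\in O$.
\item On $\Omega$ we have $d(x_e)\ne s_j$, and $Y_{v_i}\ne Y_v$ for all $v\ne v_i$.
\item Either $d'(x_e)\ne s_j$ on $\Omega$, or $d'(x_e)=s_j$ on a neighborhood of $\Omega$.
\end{enumerate}
Property 1 holds throughout a neighborhood of $(x_0,\omega_0)$. By \eqref{eq:sep}, the equality $Y_{v_i}=Y_v$ forces $v$ to have negative sign and $d(Y_{v_i})$ to take one of finitely many values in $S$. For fixed $\omega$, the maps $x\mapsto x_e$ and $x\mapsto Y_{v_i}$ are homeomorphisms. By (P), property 2 therefore only requires avoiding finitely many closed, nowhere dense sets. So does property 3, for which we avoid the boundaries of the closed sets $\{d'(x_e)=s_j\}$. We call $e$ \textit{blurred} in the first case of property 3 and \textit{sharp} in the second.

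\textit{Step 3: The linear system.} For large $\lambda$ we have $H_e=H_e'$ on $\Omega$. If $e$ is blurred, Lemma \ref{lem:rim} for both scenes gives
\[
\Big\|\sum_vM_{ev}G_v-\sum_vM'_{ev}G'_v\Big\|_\lambda=O(\lambda^{-1/3}).
\]
If $e$ is sharp, the second scene is in focus near $x_e$, and $H_e'=\rho^{3/2}G_v'$ for both endpoints $v$. Lemmas \ref{lem:bound} and \ref{lem:rim} give $\|H_e\|_\lambda=O(1)$, so $\|G_v'\|_\lambda=O(\lambda^{-3/2})$.

Form matrices $M$ and $M'$ as follows. Each blurred edge contributes the rows $(M_{ev})_v$ and $(M'_{ev})_v$. Each endpoint $v$ of a sharp edge is \textit{pinned}, which means that we append a zero row to $M$ and the $v$-th unit row to $M'$. Then
\[
\|MG-M'G'\|_\lambda=O(\lambda^{-1/3}).
\]
Shrink $\Omega$ so that $M'$ has constant rank. The orthogonal projection $P$ onto $(\operatorname{ran}M')^\perp$ is then continuous, and $\|PMG\|_\lambda=O(\lambda^{-1/3})$. Richness gives $PM_{v_0}=PM_{v_1}=0$.

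\textit{Step 4: The contradiction.} Fix a point of $\Omega$ and write $M_{v_i}=M'u^i$. Choose $(c_0,c_1)\ne0$ such that $u=c_0u^0+c_1u^1$ vanishes at the vertex $(+,p)$. Then
\[
M'u=c_0M_{v_0}+c_1M_{v_1}.
\]
At both endpoints of a sharp edge, $u$ vanishes. On a blurred edge that avoids $v_0$ and $v_1$, the right side is zero and both entries of $M'$ are nonzero. So $u$ vanishes at one endpoint of such an edge if it does at the other. By connectedness, $u=0$ on $V\setminus\{v_0,v_1\}$.

Take $i$ with $c_i\ne0$. A sharp edge $(j,\tau)$ at $v_i$ forces $\zeta'_{v_i}=s_j$, so at least one of the two edges at $v_i$ is blurred. For each blurred edge $e$ at $v_i$ we have
\[
u_{v_i}M'_{ev_i}=c_iM_{ev_i}\ne0 .
\]
Hence $v_i$ is not pinned, both edges are blurred, and the equation holds for both. Now \eqref{eq:ratio} gives $\zeta_{v_i}=\zeta'_{v_i}$. The ray $v_i$ thus meets both surfaces at the same point, which contradicts $Y_{v_i}\in O$.
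\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Again $f$ is almost surely rich. Suppose $y_0\in O$, take any $\omega_0$, and define $x_0$, $p$ and $v_0$ as before. Let $\mathcal G$ be the path
\[
(+,-np),\ (-,-np),\ (+,-(n-1)p),\ \dots,\ (-,(n-1)p),\ (+,np).
\]
Choose $n$ so large that, for $(x,\omega)$ near $(x_0,\omega_0)$, the two end rays meet the second surface well inside the region where $f'$ is constant. For these two labels, $|G_v'|$ is a constant multiple of $h|\hat\chi(h\xi)|$. Hence $\|G'_v\|_\lambda$ decays rapidly, and we may pin both ends.

Steps 2 and 3, with $v_0$ alone, give $M_{v_0}=M'u$. Both components of $\mathcal G\setminus\{v_0\}$ contain a pinned vertex, so $u$ vanishes off $v_0$. The last paragraph of Step 4 gives the contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:twofail}}
\begin{proof}
\textit{Step 1: On $W$, each $I_j$ agrees with a function in $H^{3/2}(\R^2)$.} As in Lemma \ref{lem:rim}, we may set $f=0$ outside a bounded set on which $r=d-s_j$ stays away from zero. This does not change $I_j$ on $W$. Then
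\[
\hat I_j(\xi)=\int f(y)e^{-iy\cdot\xi}\,\frac1\pi\int_{|a|\le1}e^{ir\rho\,a\cdot\omega}(1-a\cdot\nabla d)\,da\,dy .
\]
By \eqref{eq:phase}, for large $\rho$ and up to $O(\rho^{-8})$, the function $\rho^{3/2}\hat I_j$ is a finite sum of bounded multiples of integrals
\[
\int e^{-i(y\cdot\xi-\phi(y)\rho)}g(y)\,dy,\qquad\phi=\pm r,\quad g\in L^2.
\]
We show by duality that these belong to $L^2(d\xi)$. For $F\in C_c^\infty(\R^2\setminus\{0\})$, let
\[
(u,w)(y,z)=\int e^{i(y\cdot\xi-z\rho)}(1,\omega)F(\xi)\,d\xi .
\]
Then $\partial_zu=-\operatorname{div}w$ and $\partial_zw=-\nabla u$. It follows that $\partial_z(|u|^2+|w|^2)+2\operatorname{div}\operatorname{Re}(\bar uw)=0$. The divergence theorem between the graph of $\phi$ and a horizontal plane gives
\[
\int\big(|u|^2+|w|^2-2\nabla\phi\cdot\operatorname{Re}(\bar uw)\big)\big|_{z=\phi(y)}\,dy=8\pi^2\|F\|_2^2 .
\]
The integrand is at least $(1-L)|u|^2$, which is the required dual estimate.

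\textit{Step 2: An estimate for the plane.} Let $r_j=|z-s_j|$, and let $k_j$ be the normalized indicator of the disc of radius $r_j$. Then $I'_j=k_j*f'$. Center $W$ at the origin. For a pair $\varphi$ of distributions supported in $\overline W$, put $T\varphi=k_1*\varphi_1+k_2*\varphi_2$. We claim that $T\varphi\in L^2$ implies $\varphi\in H^{-3/2}$, and that
\begin{equation}\label{eq:observ}
\|\varphi\|_{H^{-3/2}}\le C\|T\varphi\|_2 .
\end{equation}

By the asymptotics of the Bessel function $J_1$, for large $\rho$ we have $\hat k_j=\sum_\pm e^{\pm ir_j\rho}m_{j,\pm}(\rho)$ with elliptic symbols $m_{j,\pm}$ of order $-3/2$. The multiplier $e^{\pm ir\rho}$ moves Sobolev wave front sets by $(x,\omega)\mapsto(x\mp r\omega,\omega)$. Since $r_j>r_W$, the part of $T\varphi$ with the upper sign is singular only where $x\cdot\omega<0$. The other part is singular only where $x\cdot\omega>0$. So each part is locally in $L^2$.

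Fix $\omega$, and let $F_j\subset\overline W$ be the set of $x$ such that $\varphi_j$ is not microlocally in $H^{-3/2}$ at $(x,\omega)$. We conclude that
\[
F_1-r_1\omega=F_2-r_2\omega,\qquad F_1+r_1\omega=F_2+r_2\omega .
\]
Thus $F_1$ is bounded and invariant under translation by $2(r_1-r_2)\omega\ne0$. Hence $F_1=F_2=\emptyset$, and $\varphi\in H^{-3/2}$.

The closed graph theorem now gives \eqref{eq:observ} with an additional term $C\|\varphi\|_{H^{-2}}$. By Rellich's theorem, the kernel of $T$ is finite dimensional. It is invariant under $\partial_1$, which has no compactly supported eigenfunction, so it is trivial. If \eqref{eq:observ} failed, a normalized sequence with $T\varphi\to0$ would have a subsequence converging to a nonzero element of this kernel. This proves \eqref{eq:observ}.

\textit{Step 3: The radiance.} By Steps 1 and 2, the map $T\varphi\mapsto\sum_j\int I_j\varphi_j$, for real $\varphi\in C_c^\infty(W)^2$, is a well defined bounded functional on a subspace of $L^2$. Let $f'\in L^2$ represent it. Since the $k_j$ are even, $k_j*f'=I_j$ on $W$.
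\end{proof}

\section{Proof of Theorem \ref{thm:stable}}
\begin{proof}
Changing the sign of all depths and focus settings preserves the images and the covered points, and replaces $\vartheta$ by $1-\vartheta$. We may therefore assume $\max\mathcal Z<s_1$.

Koksma's inequality and the discrepancy bound for badly approximable numbers \cite[Ch.~2, Thms.~5.1 and 3.4]{KN} give, for every $F$ of bounded variation on $[0,1]$ and $l\ge1$,
\begin{equation}\label{eq:koksma}
\Big|\sum_{k=0}^{l-1}F(\{k\vartheta\})-l\int_0^1F\Big|\le C\operatorname{TV}(F)\log(l+1).
\end{equation}
For a large integer $m$, let $n\in\{1,\dots,m\}$ minimize $\{n\vartheta\}$, and take the graph $\mathcal G$ from the proof of Theorem \ref{thm:three}. It has $O(m)$ vertices and edges. Bad approximability, together with \eqref{eq:koksma} for the indicator of $(0,\{n\vartheta\})$, gives
\[
c/m\le\tau_1\le Cm^{-1/2}.
\]

By compactness, it suffices to prove the estimate near one point $y_0\in\Sigma$. Fix a box $\Omega$ with $(x_0,\omega_0)$ in its interior. If it is small, then for all large $m$ the points $Y_{v_0},Y_{v_1}$ stay in a fixed compact subset of $U$, and the points $x_e$ stay in fixed compact subsets of the windows. Since $\tau_1+2\max\mathcal Z<-p/2$, inequality \eqref{eq:sep} gives $|Y_{v_i}-Y_v|\ge c/m$ for $v\ne v_i$. For every competitor in $\mathcal K_\Lambda$ all edges are blurred, and the nonzero entries of $M$ and $M'$ are bounded above and below in modulus.

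\textit{Step 1: A pointwise bound.} Let $P$ project onto $(\operatorname{ran}M')^\perp$. It is a measurable function on $\Omega$. Put $\eta=\max_i|PM_{v_i}|$. We claim that
\begin{equation}\label{eq:pointwise}
|\zeta_{v_0}-\zeta'_{v_0}|\le Cm^{-1/2}+Cm^{C_1}\min(1,\eta)\qquad\text{on }\Omega,
\end{equation}
where $C_1>0$ depends only on the $s_j$, $\mathcal Z$ and $L$.

Denote the vertices of the path \eqref{eq:path} by $w_0,\dots,w_{2n}$, and let $e_l$ join $w_l$ to $w_{l+1}$. Define
\[
\pi_0=1,\qquad\pi_{l+1}=-\pi_l\,M'_{e_lw_l}/M'_{e_lw_{l+1}} .
\]
By \eqref{eq:sep}, the depth $\zeta'_{(\pm,\tau)}$ is uniformly Lipschitz in $\tau$. Hence $\log|\pi_{2k+2}/\pi_{2k}|=F(\{k\vartheta\})$, where $F$ is uniformly bounded, and uniformly Lipschitz on each of $[0,1-\vartheta)$ and $[1-\vartheta,1]$. By \eqref{eq:koksma}, $\log|\pi_l|$ differs from a linear function of $l$ by $O(\log m)$. Therefore
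\begin{equation}\label{eq:valley}
\min(|\pi_0|,|\pi_{2n}|)\le m^C|\pi_l|\qquad(0\le l\le2n).
\end{equation}

Choose $u^i$ with $|M'u^i-M_{v_i}|\le\eta$. Then choose $c_0,c_1$ with $\max_i|c_i|=1$ such that $u=c_0u^0+c_1u^1$ vanishes at the end of the path where $|\pi|$ is larger. On every edge $e$ that avoids $v_0$ and $v_1$, we have $|(M'u)_e|\le2\eta$. In particular,
\[
\Big|\frac{u_{w_{l+1}}}{\pi_{l+1}}-\frac{u_{w_l}}{\pi_l}\Big|\le\frac{C\eta}{|\pi_{l+1}|}.
\]
Summing over $l$ and using \eqref{eq:valley} gives $|u|\le Cm^{C_1}\eta$ at both ends of the path. At most three further steps along each hexagon give the same bound at the neighbors of $v_0$ and $v_1$.

Take $i$ with $|c_i|=1$. Both edges $e$ at $v_i$ satisfy $|u_{v_i}M'_{ev_i}-c_iM_{ev_i}|\le Cm^{C_1}\eta$. Eliminating $u_{v_i}$ shows that the values of
\[
z\mapsto\Big(\frac{z-s_3}{z-s_2}\Big)^{3/2}
\]
at $\zeta_{v_i}$ and $\zeta'_{v_i}$ differ by at most $Cm^{C_1}\eta$. The derivative of this function does not vanish on $\mathcal Z$, so $|\zeta_{v_i}-\zeta'_{v_i}|\le Cm^{C_1}\eta$. Passing from $v_1$ to $v_0$ changes both depths by $O(\tau_1)$. As $\mathcal Z$ is bounded, \eqref{eq:pointwise} follows.

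\textit{Step 2: The choice of scale.} Put $m=\lfloor\lambda^{\varepsilon/(2C_1+3)}\rfloor$. Then $m\le\lambda^{1/20}$, so Lemma \ref{lem:gauss} applies to both $v_0$ and $v_1$. Its exceptional event depends neither on the competitor nor on $\Lambda$.

Let $\delta=\sum_j\|I_j'-I_j\|_{L^2(W_j)}$. Plancherel's theorem for the windowed Fourier transform gives $\|H_e-H_e'\|_\lambda\le C\lambda^{3/2}\delta$. If $\lambda$ is large and $\delta\le\lambda^{-11/6}$, Lemma \ref{lem:rim} therefore yields
\[
\|PMG\|_\lambda^2\le\|MG-M'G'\|_\lambda^2\le Cm\lambda^{-2/3},
\]
uniformly on $\mathcal K_\Lambda$. Lemma \ref{lem:gauss} gives $\int_\Omega\min(1,\eta^2)\le Cm^2\lambda^{-\varepsilon}$. By \eqref{eq:pointwise},
\[
\int_\Omega|\zeta_{v_0}-\zeta'_{v_0}|^2\le Cm^{-1}+Cm^{2C_1+2}\lambda^{-\varepsilon}\le Cm^{-1}.
\]
The function $\zeta_{v_0}-\zeta'_{v_0}$ is uniformly bounded and uniformly Lipschitz on the three dimensional box $\Omega$. Its supremum norm is thus at most $Cm^{-1/5}$. Moreover, $|d-d'|(Y_{v_0})\le2|\zeta_{v_0}-\zeta'_{v_0}|$, and $Y_{v_0}(\Omega)$ is a neighborhood of $y_0$.

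For small $\delta>0$, take the largest $\lambda$ with $\lambda\le\delta^{-6/11}$. This proves the estimate with
\[
\gamma=\frac{6\varepsilon}{55(2C_1+3)}.
\]
For $\delta=0$ let $\lambda\to\infty$. For $\delta$ bounded away from zero, the estimate follows from the boundedness of $\mathcal Z$.
\end{proof}
\end{document}
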